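# Nonparametric Identification of Multivariate Mixtures by Partial Fractions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the identification theorem of Kasahara and Shimotsu (2007) for mixtures of $M$ product distributions in $k\ge 3$ variables. The theorem concerns two observable $M\times M$ probability tables $P$ and $P_h$, and assumes that $P$ is nonsingular and that $P_hP^{-1}$ has distinct characteristic roots. The usual proof recovers one parameter matrix from characteristic vectors and then solves for the others in turn. We use instead the observable function $P(tP-P_h)^{-1}P$. Under the same assumptions it has one pole for each subpopulation, and the residue there is that subpopulation's contribution to the table $P$. No characteristic vectors, undetermined scale factors or back-substitutions are needed. The same cancellation gives a closed formula for the entire component distributions. If $P$ is nonsingular but some roots coincide, the formula still identifies each component whose root is simple.

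Key words and phrases: finite mixture; latent class model; nonparametric identification; partial fractions; resolvent

## 1 Introduction: separating the terms of a finite mixture

Let $X=(X_1,\dots,X_k)$, $k\ge3$, be drawn from one of $M$ unobserved subpopulations, in each of which its coordinates are independent. Its distribution function is

$$F(x)=\sum_{m=1}^M\pi^m\prod_{j=1}^kF^{jm}(x_j),\qquad \pi^m>0,\qquad \sum_{m=1}^M\pi^m=1. \tag{1}$$

The number $M$ is given, and the univariate distribution functions $F^{jm}$ are unrestricted. The identification problem is to recover the terms of this sum, up to their order, from $F$.

Hall and Zhou (2003) treat the case $M=2$. Kasahara and Shimotsu (2007, Proposition 2) show that three variables suffice for any $M$, provided that one observable matrix is nonsingular and another has distinct characteristic roots. Their proof uses a diagonalization argument that goes back to Anderson (1954) and Gibson (1955). In the tensor literature the corresponding result is called Jennrich's theorem (Harshman, 1970; Leurgans et al., 1993). Bonhomme et al. (2016) develop the diagonalization argument into a general estimation method.

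Other proofs are available. Koiran and Oliveira (2025, Appendix B) prove Jennrich's theorem by rank arguments. Allman et al. (2009) identify mixtures through the more general theorem of Kruskal (1977), which has newer proofs by Rhodes (2010), Lovitz and Petrov (2023), and Taveira Blomenhofer and Lovitz (2026). For the theorem considered here, the shortest earlier proof we know is still the diagonalization argument, and we take it as the benchmark.

Our proof constructs from $F$ the function

$$\sum_{m=1}^M\frac{\pi^m\prod_{j=1}^kF^{jm}(x_j)}{t-d_m},$$

where $d_m$ is the probability of a fixed event for $X_3$ in subpopulation $m$. The construction requires only the nonsingularity condition. This function is the mixture (1) with a pole attached to each term. When the $d_m$ are distinct, each term can be read off at its own pole.

The ingredients are classical. The residues of a resolvent are spectral projections (Kato, 1966, Chapter I, §5), and residue matrices are a standard way to separate the modes of a linear system (Gilbert, 1963; Schumacher, 1985). Cancelling unknown factors between observable matrices underlies Anderson's argument and the observable operators of Hsu et al. (2012). Mazaheri et al. (2025) use such cancellations to compute moments of latent treatment effects; Lan et al. (2026, section 2) discuss later work in that direction. Our contribution is to multiply the resolvent by observable factors chosen so that its residues are exactly the terms of the mixture. We have not seen the theorem proved in this way. The identification conditions themselves are not new.

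Section 2 fixes notation and recalls the usual argument. Section 3 states the theorem with its residue formula and compares the two proofs. Section 4 treats the entire component distributions. All proofs are in the Appendix, and none relies on a cited result.

## 2 Identification from characteristic vectors

For $j=1,2$, divide the support of $X_j$ into Borel sets $\Xi^j_1,\dots,\Xi^j_M$. Fix also a Borel set $\Xi^3_h$ of values of $X_3$. In subpopulation $m$, let $u_m$ and $v_m$ be the column vectors of cell probabilities of $X_1$ and $X_2$, and let $d_m$ be the probability that $X_3\in\Xi^3_h$. The entries of each $u_m$ and each $v_m$ sum to one. The unknowns are the $M\times M$ matrices

$$L_1=(u_1,\dots,u_M)',\qquad L_2=(v_1,\dots,v_M)',$$

$$V=\operatorname{diag}(\pi^1,\dots,\pi^M),\qquad D_h=\operatorname{diag}(d_1,\dots,d_M).$$

The observables are the $M\times M$ tables

$$P=\big[\mathbb P(X_1\in\Xi^1_a,\ X_2\in\Xi^2_b)\big]_{a,b},\qquad P_h=\big[\mathbb P(X_1\in\Xi^1_a,\ X_2\in\Xi^2_b,\ X_3\in\Xi^3_h)\big]_{a,b}.$$

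Conditioning on the subpopulation in (1) gives

$$P=\sum_{m=1}^M\pi^mu_mv_m'=L_1'VL_2,\qquad P_h=\sum_{m=1}^Md_m\pi^mu_mv_m'=L_1'VD_hL_2. \tag{2}$$

Throughout, "determined" means unique among all $M$-component models (1) with the given observables, up to a common relabeling of the subpopulations.

When $P$ is nonsingular and $P_hP^{-1}$ has distinct roots, the usual argument has five stages.

1. The relation $P_hP^{-1}=L_1'D_h(L_1')^{-1}$ shows that the roots are the $d_m$.
2. A simple root has a one-dimensional characteristic space, so each $u_m$ is known up to scale. A normalization fixes the scales.
3. Inverting the recovered $L_1'$ gives $VL_2$, and a second normalization gives $L_2$.
4. The matrix $V$ is recovered from $L_1$, $L_2$ and $P$.
5. To pass from cell probabilities to distributions, one solves a further linear system for each coordinate, with the recovered matrices as coefficients.

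Each stage uses the output of earlier ones. The proof below keeps the conclusion of stage 1 and replaces the other four by one cancellation.

## 3 Identification from residues when $k\ge3$

Put $W_m=\pi^mu_mv_m'$. The $(a,b)$ entry of $W_m$ is the probability of belonging to subpopulation $m$ and falling in cell $(a,b)$. Thus $\pi^m$ is the total of this table, and $u_m$ and $v_m$ are the marginals of $W_m/\pi^m$. It is enough to find the tables $W_m$, which, unlike characteristic vectors, carry no ambiguity of scale. They appear in the identity

$$P(tP-P_h)^{-1}P=\sum_{m=1}^M\frac{W_m}{t-d_m}, \tag{3}$$

valid when $P$ is nonsingular and $t\notin\{d_1,\dots,d_M\}$.

The next two statements are Proposition 2 and Corollary 1 of Kasahara and Shimotsu (2007), with an explicit formula added.

**Proposition 1** *Let $P$ be nonsingular, and let $P_hP^{-1}$ have $M$ distinct characteristic roots. Then the pair $(P,P_h)$ determines $L_1$, $L_2$, $D_h$ and $V$. Explicitly, the roots are $d_1,\dots,d_M$, and*

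$$W_m=\lim_{t\to d_m}(t-d_m)\,P(tP-P_h)^{-1}P. \tag{4}$$

**Corollary 1** *The same conclusion holds if $L_1$ and $L_2$ are nonsingular and $d_1,\dots,d_M$ are distinct.*

**Remark 1**

1. *The usual proof is already short, so the saving lies mainly in the number of dependent steps. The proof in Section 5.1 uses the product rules for determinants and inverses, and a limit of scalar fractions. It needs no uniqueness statement about characteristic vectors and never solves a system whose coefficients had to be identified first. The parameters $\pi^m$, $u_m$ and $v_m$ come together from one table.*

2. *The left side of (3) equals $(tI-P_hP^{-1})^{-1}P$, so $W_m$ is a spectral projection of $P_hP^{-1}$ multiplied by $P$. This explains how the two proofs are related, but it plays no part in ours. We claim no numerical or statistical advantage for (4).*

3. *Summing all entries in (3) gives $\sum_m\pi^m/(t-d_m)$. Under the conditions of Proposition 1, the mixing proportions are therefore the residues of one observable scalar function, and can be found without first finding $L_1$ or $L_2$.*

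4. *Kasahara and Shimotsu also consider two bivariate populations with common components and different weights. The tables are then $P=L_1'VL_2$ and $\bar P=L_1'\bar VL_2$, which is (2) with $V^{-1}\bar V$ in place of $D_h$. Our proof applies unchanged if $P$ is nonsingular and the ratios $\bar\pi^m/\pi^m$ are distinct.*

## 4 Identifying the component distributions

Changing the two outer factors in (3) yields entire distributions in place of cell probabilities. For $x\in\mathbb R^k$, define observable column vectors $\alpha(x),\beta(x)\in\mathbb R^M$ by

$$\alpha_a(x)=\mathbb P(X_1\in\Xi^1_a,\ X_2\le x_2,\dots,X_k\le x_k),\qquad \beta_b(x)=\mathbb P(X_1\le x_1,\ X_2\in\Xi^2_b).$$

At no extra cost, we may replace the indicator of $\Xi^3_h$ by any bounded Borel function $w$. In this section, put

$$P_w=\big[E\big(1\{X_1\in\Xi^1_a,\ X_2\in\Xi^2_b\}\,w(X_3)\big)\big]_{a,b},\qquad d_m=\int w\,dF^{3m}.$$

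When $w$ is the indicator of $\Xi^3_h$, these are the $P_h$ and $d_m$ of Section 2.

**Proposition 2** *Let $P$ be nonsingular. Then the characteristic roots of $P_wP^{-1}$, with multiplicities, are $d_1,\dots,d_M$. For every other $t$ and every $x$,*

$$\beta(x)'(tP-P_w)^{-1}\alpha(x)=\sum_{m=1}^M\frac{\pi^m\prod_{j=1}^kF^{jm}(x_j)}{t-d_m}. \tag{5}$$

*In particular, if $d_m$ is a simple root, then $F$ determines $\pi^m$ and $F^{1m},\dots,F^{km}$.*

**Corollary 2** *Let $P$ be nonsingular. Then $F$ determines all the $\pi^m$ and $F^{jm}$ if either (a) $P_hP^{-1}$ has $M$ distinct characteristic roots, or (b) the distribution functions $F^{31},\dots,F^{3M}$ are pairwise different.*

**Remark 2**

1. *Part (a) is the full nonparametric conclusion that Kasahara and Shimotsu reach at stage 5 of Section 2. Part (b) is the mixture form of Jennrich's condition; compare Bonhomme et al. (2016, Theorem 1). Its proof borrows the standard device of taking a generic combination of slices of the three-way table.*

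2. *At a repeated root $\lambda$, the residue of (5) is the sum of the terms of (1) with $d_m=\lambda$, so this sum is determined as well. For finite arrays, Rhodes (2010, Lemma 1) and Koiran and Oliveira (2025, Theorem 1.3) obtain grouped uniqueness statements of this kind by analyzing characteristic spaces.*

## 5 Appendix

### 5.1 Proof of Proposition 1 and Corollary 1

Because $P=(L_1'V)L_2$ is nonsingular, so are its square factors $L_1'V$ and $L_2$. By (2),

$$tP-P_h=(L_1'V)(tI-D_h)L_2. \tag{6}$$

Taking determinants and dividing by $\det P$ gives $\det(tI-P_hP^{-1})=\prod_m(t-d_m)$. So the $d_m$ are the characteristic roots, and they are distinct. For any other $t$, invert (6) and multiply by $P$ on both sides. The inverses of $L_2$ and $L_1'V$ cancel, leaving

$$P(tP-P_h)^{-1}P=(L_1'V)(tI-D_h)^{-1}L_2=\sum_{m=1}^M\frac{\pi^mu_mv_m'}{t-d_m}.$$

Multiplying by $t-d_m$ and letting $t\to d_m$ gives (4). The total of $W_m$ is $\pi^m>0$, and its row and column sums are $\pi^mu_m$ and $\pi^mv_m$. Every model with the given $(P,P_h)$ satisfies these formulas, which proves Proposition 1.

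Under the conditions of Corollary 1, $P$ is nonsingular by (2), and the determinant formula shows that the roots are distinct. Hence Proposition 1 applies. □

### 5.2 Proof of Proposition 2

Let $D_w=\operatorname{diag}(d_1,\dots,d_M)$. Conditioning on the subpopulation gives

$$P_w=L_1'VD_wL_2,\qquad \beta(x)'=f'L_2,\qquad \alpha(x)=L_1'Vg,$$

where $f_m=\pi^mF^{1m}(x_1)$ and $g_m=\prod_{j\ge2}F^{jm}(x_j)$. Thus (6) holds with $P_w$ and $D_w$. Its determinant gives the roots as before, and its inverse gives

$$\beta(x)'(tP-P_w)^{-1}\alpha(x)=f'(tI-D_w)^{-1}g,$$

which is (5). The left side depends only on $F$. At a simple root $d_m$, its residue is $\pi^m\prod_jF^{jm}(x_j)$. Sending all coordinates of $x$ to $+\infty$ gives $\pi^m$, and sending all but $x_j$ to $+\infty$ gives $\pi^mF^{jm}(x_j)$. □

### 5.3 Proof of Corollary 2

For (a), apply Proposition 2 with $w$ the indicator of $\Xi^3_h$.

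For (b), choose points $z_1,\dots,z_r$ such that any two of the $F^{3m}$ differ at one of them, and let $w(z)=\sum_{i=1}^rs^i\,1\{z\le z_i\}$. For $m\ne n$,

$$d_m-d_n=\sum_{i=1}^rs^i\,[F^{3m}(z_i)-F^{3n}(z_i)]$$

is a nonzero polynomial in $s$. Fix a real $s$ outside the finitely many zeros of these polynomials. All roots of $P_wP^{-1}$ are then simple. Any other $M$-component model with distribution function $F$ has the same $P$, $P_w$, $\alpha$ and $\beta$, so by Proposition 2 it has the same weights and components. □
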